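# The Limits of Secure Over-The-Air Computation with I.I.D. Pre-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frey, Bjelaković and Stańczak protect the over-the-air computation of an average on a Gaussian channel with a friendly jammer that the legitimate receiver hears better than the eavesdropper does. Their transmitters send i.i.d. symbols under a per-block power constraint. We determine the asymptotics of the smallest mean square error in this model for $n$ channel uses, $K=n^{\beta+o(1)}$ transmitters with $\beta\ne1/2$, and known nonzero gains.

For $\beta<1/2$, the error is $\exp\big(-(\tfrac12(1-2\beta)^2+o(1))\log^2n/\log\log n\big)$, with or without semantic security. For $\beta>1/2$, it is $n^{-\max(2+\beta,\,1+2\beta)+o(1)}$ without security and $n^{-2+o(1)}$ with semantic security. The floor $n^{-2+o(1)}$ persists if we only require a constant lower bound on the eavesdropper's mean square error under every input distribution with a uniform average. The lower bounds are specific to i.i.d. pre-processing.

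## I. Introduction

In over-the-air (OTA) computation, $K$ transmitters send at the same time and the receiver extracts a function of their data from the superimposed signals. An eavesdropper benefits from the superposition as well. Frey, Bjelaković and Stańczak [1] counter this with a jamming signal that only the legitimate receiver can cancel. For averages over the additive white Gaussian noise (AWGN) channel, they bound the mean square error (MSE) of the receiver from above and that of the eavesdropper from below.

In their result, the ratio of the two effective noise levels depends neither on $K$ nor on the block length $n$. A fixed level of security therefore leaves the receiver with a fixed error. They ask whether semantic security is possible.

We show that it is, and we determine how accurate a secure scheme can be. The answer changes abruptly at $K\approx\sqrt n$. With fewer transmitters, the error can decay faster than every power of $n$. With more, a secure scheme can reach $n^{-2+o(1)}$ and no better, and further transmitters do not improve this exponent.

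### A. Prior Work

*a) OTA computation.* Analog schemes go back to [2], [3], and scaling laws for linear schemes are given in [4]. Block codes for computation [5] are far more accurate. They use time-varying encoders, which the i.i.d. model excludes and to which our lower bounds do not apply.

*b) Security.* The works [6], [7] follow up on [1] with correlated artificial noise and measure security by the eavesdropper's MSE. Structured jamming for block-coded messages is studied in [8], [9]. One of our schemes samples a fixed density on a lattice coset and is analyzed by Poisson summation. We take this device from secure compute-and-forward [10] and from dithered quantization [11].

*c) Information carried by a distribution.* An i.i.d. transmitter can communicate only through the law of its symbols. The same constraint arises on permutation channels [12]–[14], which these works study for finite alphabets and a fixed number of senders. For one transmitter and no security, our problem amounts to packing Gaussian mixtures. Moment methods for such mixtures are well established [15], [16], and Lemma 5 is essentially an inequality of Wu and Yang [15].

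*d) Sums of independent variables.* A sum of bounded independent integer variables with large variance is close to a scaled discrete Gaussian plus a bounded offset [17], and its Fourier transform is sparse [18]. This picture guides our lower bound. We need it for real variables and at Hellinger distance below $n^{-1/2}$. We also borrow determinant maximization from optimal design [19].

We are not aware of earlier matching bounds for the model of [1].

### B. Summary of the Main Contributions and Outline

1. We construct semantically secure schemes with vanishing error under the channel assumption of [1], for all nonzero gains.
2. We prove matching lower bounds for all i.i.d. pre-processors and all jamming strategies. They already hold under the MSE-security guarantee of [1].
3. We solve the same problem without security, which gives the price of security.

Section II states the model and the main theorem. Section III contains the constructions. Section IV contains the lower bounds and completes the proof of the theorem. Section V lists open questions.

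## II. System Model and Main Result

### A. AWGN Channel Model

After rescaling, each of the $n$ uses of the channel in [1] reads
$$Y=\sum_{k=1}^K T_k+X+N,\qquad Z=a\sum_{k=1}^K T_k+bX+N'.$$
The receiver observes $Y$ and the eavesdropper observes $Z$. The noises are standard normal, independent across uses and independent of the inputs. The gains are fixed and known to everyone. We assume
$$a\neq0,\qquad 0<|b|<1. \tag{1}$$
The inequality $|b|<1$ is the assumption of [1] that the jammer is stronger at the receiver.

### B. Schemes, Error and Security

Transmitter $k$ holds $s_k\in[-1,1]$, and the objective is $f(s)=\frac1K\sum_ks_k$. A *scheme* has three parts, all of which may depend on $n$ and $K$.

- A stochastic kernel $F_k$ for each transmitter. Given $s_k$, the transmitter sends $n$ i.i.d. samples from $F_k(s_k,\cdot)$, independently of all other parties.
- A law for the jamming sequence $X^n$, which is independent of the transmitters and satisfies $\|X^n\|^2\le nP$.
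- An estimator of $f(s)$ from $Y^n$.

This is the i.i.d. pre-processing described in [1, Secs. II-A and IV]. The notation there carries a time index, but the text stipulates an $n$-fold product of one kernel, and we follow the text.

Power constraints hold for every realization. For i.i.d. symbols, the constraint $\|T_k^n\|^2\le nA^2$ is therefore equivalent to $|T_k|\le A$. The numbers $A,P>0$ are fixed.

A prior on $s$ is *admissible* if it makes $f(s)$ uniform on $[-1,1]$. The scheme of [1, Theorem 1] does not depend on which admissible prior is in force, and we ask for guarantees of the same kind.

**Definition 1.** The *error* of a scheme is the supremum of the receiver's MSE over all admissible priors. The scheme is

1. *$v$-MSE-secure* if, under every admissible prior, every estimator of $f(s)$ from $Z^n$ has MSE at least $v$;
2. *$\delta$-semantically secure* if, for every $s$, the law of $Z^n$ is within total variation distance $\delta$ of one fixed law.

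Estimates are clipped to $[-1,1]$, so squared errors are at most $4$. By [1, Lemma 1],
$$\delta\text{-semantic security implies }(\tfrac13-4\delta)\text{-MSE-security.} \tag{2}$$

### C. Main Result

Fix $v\in(0,1/3)$ and $\delta\in(0,1/12)$. Let $\mathcal E_{\rm none}$, $\mathcal E_{\rm mse}$ and $\mathcal E_{\rm sem}$ be the infima of the error over all schemes, all $v$-MSE-secure schemes and all $\delta$-semantically secure schemes, respectively.

**Theorem 1.** *Assume (1), and let $n\to\infty$ with $\log K/\log n\to\beta\in[0,\infty)$.*

1. *If $\beta<1/2$, each of $\mathcal E_{\rm none},\mathcal E_{\rm mse},\mathcal E_{\rm sem}$ equals*
$$\exp\left(-\Big(\frac{(1-2\beta)^2}{2}+o(1)\Big)\frac{\log^2n}{\log\log n}\right).$$
2. *If $\beta>1/2$, then*
$$\mathcal E_{\rm mse}=n^{-2+o(1)},\qquad \mathcal E_{\rm sem}=n^{-2+o(1)},\qquad \mathcal E_{\rm none}=n^{o(1)}\min\Big(\frac1{Kn^2},\frac1{K^2n}\Big).$$

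*The upper bounds hold for every fixed input $s$.*

Up to factors $n^{o(1)}$, security thus multiplies the error by $K$ for $1/2<\beta\le1$ and by $K^2/n$ for $\beta\ge1$. Without security, plain amplitude modulation has the optimal exponent for $\beta\ge1$, but not for $1/2<\beta<1$.

The threshold has the following explanation. A typical transmitter supplies about a fraction $1/K$ of the randomness in the received signal. The shape of its distribution then changes the output law by about $1/K$ in Hellinger distance, which $n$ samples cannot detect if $K\gg\sqrt n$. Only two features remain visible: its mean, and its position modulo one lattice. Security rules out the use of the mean.

*Notation.* Logarithms are natural, and $\eta>0$ is a small constant. We write $x\lesssim y$ or $x=\tilde O(y)$ for $|x|\le n^{o(1)}y$, uniformly over schemes and inputs. All statements are for large $n$. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. For complex variables, $\operatorname{Var}\Theta=\mathbb E|\Theta-\mathbb E\Theta|^2$. For fixed $\gamma>0$, Stirling's formula gives
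$$\Lambda(\gamma):=\frac12\sum_{j\ge1}(\gamma\log n-\log j!)_+=\Big(\frac{\gamma^2}4+o(1)\Big)\frac{\log^2n}{\log\log n}. \tag{3}$$

### D. Special Case $K=1$

For one transmitter and no security, the order $\log^2n/\log\log n$ comes from counting the moments of a Gaussian mixture, and we do not claim it as new. Theorem 1 shows that the leading constant is unchanged by semantic security and by $n^{o(1)}$ further transmitters.

## III. Jamming Strategies and Pre-Processors

In both secure schemes, the jammer imitates additional transmitters that hold a secret random input $w$. It scales their signal by $a/b$, so that $w$ masks the true sum at the eavesdropper. It also tells the receiver what it needs to know about $w$.

### A. A Private Message from the Jammer

**Lemma 1.** *Suppose we are given pre-processors, a random parameter $w$, a string $\tilde w$ of $\lceil\log^3n\rceil$ bits determined by $w$, and laws $\nu_w$ on $[-\sqrt P/2,\sqrt P/2]$. Given $s$ and $w$, draw $T=\sum_kT_k$ and $X^\circ\sim\nu_w$ independently in each channel use. Assume:*

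- *(J1) For some $\omega$ with $\omega^2=(\frac12+o(1))\log n$, we have $|\mathbb Ee^{i\omega(T+X^\circ)}|\ge1/10$ for all $s,w$.*
- *(J2) Averaged over $w$, the joint law of the $n$ values of $aT+bX^\circ$ is within $o(1)$ of a fixed law in total variation, uniformly in $s$.*

*Then there is an $o(1)$-semantically secure jamming strategy with the following properties for all $s,w$. The receiver recovers $\tilde w$ with error probability at most $e^{-\log^3n}$, and its last $\lceil n/2\rceil$ outputs are i.i.d. copies of $T+X^\circ+N$.*

*Proof.* Since $|b|<1$, there is a constant $\varrho$ with $\varsigma:=\varrho^2/(1+b^2\varrho^2)>1$. Let $\phi_\varrho$ be the $\mathcal N(0,\varrho^2)$ density.

The jammer sends $X=X^\circ+X'$. At the start of the block, each bit $c$ of $\tilde w$ is assigned $\lceil e^{\omega^2}\log^4n\rceil=n^{1/2+o(1)}$ channel uses. In these, $X'$ is i.i.d. with density $\phi_\varrho(x)(1+c\sin\omega x)$. Elsewhere $X'=0$.

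We have
$$\mathbb Ee^{i\omega X'}=e^{-\varrho^2\omega^2/2}+\tfrac{ic}2\big(1-e^{-2\varrho^2\omega^2}\big).$$
By (J1), $e^{\omega^2/2}|\mathbb Ee^{i\omega Y}|$ is $o(1)$ for $c=0$ and at least $1/20-o(1)$ for $c=1$. By Hoeffding's inequality, thresholding the modulus of the sample mean of $e^{i\omega Y}$ decodes each bit with error probability $e^{-\Omega(\log^4n)}$.

The likelihood ratio of $bX'+N'$ between $c=1$ and $c=0$ is $1+\mathbb E_{c=0}[\sin\omega X'\mid bX'+N']$. The conditional law in this expression is normal with variance $\varsigma$. The ratio is therefore within $e^{-\varsigma\omega^2/2}$ of $1$, and the Kullback–Leibler divergence is at most $e^{-\varsigma\omega^2}$ per use.

Over the whole block, the divergence from the case of an all-zero string is at most $n^{(1-\varsigma)/2+o(1)}=o(1)$. Given $s,w$, the sequence $Z^n$ is the sum of the independent sequences $aT+bX^\circ$ and $bX'+N'$. By Pinsker's inequality, we may replace the second by its all-zero version at a cost of $o(1)$. Now (J2) gives security.

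Finally, the jammer replaces the whole sequence $X'$ by zero if some entry exceeds $\log^2n$ in modulus. This has probability $e^{-\Omega(\log^4n)}$. It ensures $\|X^n\|\le\sqrt{nP}/2+n^{1/4+o(1)}\le\sqrt{nP}$. ∎

In the next two subsections, $x_k=(s_k+1)/2$ and $\bar x=\frac1K\sum_kx_k$.

### B. Few Transmitters

We store the digits of $x_k$ in cumulants, which the channel adds.

**Proposition 1.** *If $\gamma:=1-2\beta-6\eta>0$, there are $o(1)$-semantically secure schemes with MSE at most $\exp(-(2-o(1))\Lambda(\gamma))$ for every $s$.*

*Proof.* Let $J$ be the largest integer with $J!\le n^\gamma$, so that $J=O(\log n/\log\log n)$. For $j\le J$, put $M_j=\lfloor(n^\gamma/j!)^{1/2}\rfloor$. Transmitter $k$ finds digits $u^{(k)}_j\in\{0,\dots,M_j-1\}$ with
$$\Big|x_k-\sum_{j\le J}\frac{u_j^{(k)}}{M_1\cdots M_j}\Big|\le\frac1{M_1\cdots M_J}\le2^Je^{-\Lambda(\gamma)}.$$
It suffices to recover the vector $\sum_ku^{(k)}$ with error probability $e^{-\Omega(\log^3n)}$.

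*Signals.* Put $\lambda=n^{-2\eta}/K$, $K'=\lceil Kn^\eta\rceil$ and $r=\lceil3/\eta\rceil$. Fix $\alpha>0$ with $r\alpha\le A$ and $|a/b|r\alpha\le\sqrt P/2$. Let $L_j$ be the Legendre polynomials, for which $|L_j|\le1$ on $[-1,1]$.

For $0\le u_j\le hM_j$, let $\mathrm{CP}(h,u)$ be the compound Poisson law with jump intensity
$$\frac\lambda{2\alpha}\Big(h+\frac1J\sum_{j=1}^J\frac{u_j}{M_j}L_j(x/\alpha)\Big),\qquad|x|\le\alpha.$$
This intensity is nonnegative, has mass $h\lambda$, and is linear in $(h,u)$. Hence convolution adds the parameters.

Transmitter $k$ samples from $\mathrm{CP}(1,u^{(k)})$. The jammer draws $w$ uniformly from $\prod_j\{0,\dots,K'M_j\}$ and lets $\tilde w$ encode $w$, which takes $O(J\log n)$ bits. Its signal $X^\circ$ is $a/b$ times a sample from $\mathrm{CP}(K',w)$.

To meet the amplitude constraints, any sample with more than $r$ jumps is replaced by zero. The total intensity is at most $3n^{-\eta}$, so this truncation affects a given channel use with probability $O(n^{-3})$.

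*Security.* Condition (J1) holds because $T+X^\circ=0$ with probability $1-o(1)$. Without truncation, $(aT+bX^\circ)/a$ has law $\mathrm{CP}(K+K',w+\sum_ku^{(k)})$. The law of $w+\sum_ku^{(k)}$ is within $JK/K'=o(1)$ of the law of $w$. This gives (J2).

*Decoding.* Suppose $w$ is known. Let $S_u$ be the untruncated variable $T+X^\circ$ when the digit sum is $u$. The $j$th cumulant of a compound Poisson law is the $j$th moment of its intensity. By orthogonality, the $j$th cumulant of $S_u$ therefore depends only on $u_1,\dots,u_j$, and the coefficient of $u_j$ is
$$\frac{\lambda\alpha^j}{JM_j}\cdot\frac12\int_{-1}^1x^jL_j(x)\,dx=\frac{\lambda\alpha^j}{JM_j}\cdot\frac{2^j(j!)^2}{(2j+1)!}\ge n^{-1/2+\eta/2}\sqrt{j!}=:\Delta_j.$$
If $u$ and $u'$ first differ at index $j$, their lower cumulants agree, so $|\mathbb ES_u^j-\mathbb ES_{u'}^j|\ge\Delta_j$. It is thus enough to estimate each of the first $J$ moments within $\Delta_j/3$.

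The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(x+N)=x^j$ and
$$\mathbb E\,\mathrm{He}_j(x+N)^2=j!\sum_{l=0}^j\binom jl\frac{x^{2l}}{l!}\le j!\,e^{2\sqrt j|x|}.$$
Moreover, $\mathbb Ee^{2\sqrt j|S_u|}\le\exp(3n^{-\eta}e^{O(\sqrt J)})\le2$.

Split the last $\lceil n/2\rceil$ outputs into $\lceil\log^3n\rceil$ nearly equal blocks. By Chebyshev's inequality and the truncation bound, the mean of $\mathrm{He}_j(Y)$ over one block misses $\mathbb ES_u^j$ by more than $\Delta_j/3$ with probability $o(1)$. The median of the block means does so with probability $e^{-\Omega(\log^3n)}$. A union bound over $j$ finishes the proof. ∎

### C. Many Transmitters

Here the receiver reads a single Fourier coefficient. Its modulus gives a coarse estimate, and its phase refines that estimate.

**Proposition 2.** *If $\beta>1/2$ and $\eta<1/6$, there are $o(1)$-semantically secure schemes with MSE $\tilde O(n^{-2+6\eta})$ for every $s$.*

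*Proof.* Let $q$ be the density of a sum of ten independent uniform variables on $[-\frac12,\frac12]$. Let $\rho_\theta$ put mass $q(t)$ on each $t\in\theta+\mathbb Z$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, Poisson summation gives
$$\hat\rho_\theta(x):=\sum_{t\in\theta+\mathbb Z}q(t)e^{2\pi ixt}=\sum_{\ell\in\mathbb Z}e^{2\pi i\ell\theta}\operatorname{sinc}^{10}(x-\ell).$$
In particular, $\rho_\theta$ is a probability law on $[-5,5]$. For $\ell\in\mathbb Z$ and $|u|\le\frac12$, it follows that
$$\hat\rho_\theta(\ell+u)=e^{2\pi i\ell\theta}\operatorname{sinc}^{10}(u)\,(1+r),\quad|r|\le3(2u)^{10},\qquad|\hat\rho_\theta(\ell+u)|\le\operatorname{sinc}^8u\le e^{-u^2}. \tag{4}$$
Here we used $|\operatorname{sinc}(u-j)|=\operatorname{sinc}(u)|u|/|u-j|$ for $j\ne0$, and $\sum_j\operatorname{sinc}^2(u-j)=1$.

By telescoping, a product of $K+1$ such transforms differs from $e^{2\pi i\ell\sum_k\theta_k}\operatorname{sinc}^{10(K+1)}u$ by $O(Ku^{10}e^{-Ku^2})=O(K^{-4})$. The corresponding convolution lives on $O(K)$ points of the coset $\sum_k\theta_k+\mathbb Z$. Fourier inversion on this coset yields
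$$\big\|\rho_{\theta_0}*\cdots*\rho_{\theta_K}-\rho_{\theta_0+\dots+\theta_K}*\rho_0^{*K}\big\|_{\rm TV}=O(K^{-3})=o(1/n). \tag{5}$$

*Signals.* Put $M=n^{1/2-3\eta}$. Fix $\alpha>0$ with $5\alpha\le A$ and $5|a/b|\alpha\le\sqrt P/2$. In each use, transmitter $k$ draws $\theta_k\sim\mathcal N(Mx_k/K,\ n^{-2\eta}x_k/K)$ and sends $\alpha$ times a sample from $\rho_{\theta_k}$. For integers $\ell$, this gives
$$\mathbb Ee^{2\pi i\ell T/\alpha}=\exp\big(2\pi i\ell M\bar x-2\pi^2\ell^2n^{-2\eta}\bar x\big). \tag{6}$$

The jammer draws $w=(w_1,w_2)$ once, uniformly from $[0,1)\times[0,n^{-\eta}]$. In each use it draws $\theta_0\sim\mathcal N(w_1,w_2)$ and lets $X^\circ$ be $\alpha a/b$ times a sample from $\rho_{\theta_0}$.

*Security.* Call an integer $\ell$ *good* if $\ell a/b$ is within $1/4$ of an integer. Good integers have bounded gaps, since they are return times of a circle rotation. For good $\ell=O(\sqrt{\log n})$, (4) gives
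$$\big|\mathbb Ee^{2\pi i\ell X^\circ/\alpha}\big|\ge\operatorname{sinc}^{10}(\tfrac14)\big(1-o(1)-3\cdot2^{-10}\big)\ge\tfrac13. \tag{7}$$
By (6) and (7), condition (J1) holds with $\omega=2\pi\ell/\alpha$ for a suitable good $\ell$.

By (5), the law of the $n$ values of $aT+bX^\circ$ given $s,w$ is, up to $o(1)$, a function of
$$(w_1+M\bar x\bmod1,\ \ w_2+n^{-2\eta}\bar x).$$
The law of this pair is within $n^{-\eta}$ of the law of $w$. This gives (J2).

*Decoding.* Let $h$ be the smallest positive good integer. Let $\tilde w$ specify the number $\mathbb Ee^{2\pi ihX^\circ/\alpha}$ within $1/n$. The receiver averages $e^{2\pi ihY/\alpha}$ over the last $\lceil n/2\rceil$ outputs, then divides by this number and by the constant $e^{-2\pi^2h^2/\alpha^2}$.

Except with probability $e^{-\Omega(\log^2n)}$, the result is within $O(n^{-1/2}\log n)$ of (6) at $\ell=h$. Its modulus determines $\bar x$ within $O(n^{-1/2+2\eta}\log n)=o(1/M)$. Its phase determines $hM\bar x\bmod1$ within $O(n^{-1/2}\log n)$. Together they determine $\bar x$ within $O(n^{-1+3\eta}\log n)$. ∎

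### D. No Security Constraint

**Proposition 3.** *There are schemes with MSE $\tilde O\big(\min(1/(Kn^2),1/(K^2n))\big)$ for every $s$.*

*Proof.* The jammer is silent. Sending $T_k=As_k$ gives MSE at most $1/(A^2K^2n)$.

For the other bound, put $\alpha=A/2$ and $M=\sqrt{n/K}/\log^2n$. Let $T_k$ be an unbiased random rounding of $\alpha s_k$ to an adjacent point of $\alpha(Ms_k+\mathbb Z)$.

The following estimates hold except with probability $e^{-\Omega(\log^2n)}$. The sample mean of $Y/\alpha$ determines $\sum_ks_k$ within $O(\sqrt{K/n}\log n)=o(1/M)$. The sample mean of $e^{2\pi iY/\alpha}$ determines $M\sum_ks_k\bmod1$ within $O(n^{-1/2}\log n)$. Hence $f(s)$ is known within $O(\log^3n/(n\sqrt K))$. ∎

## IV. Lower Bounds

Fix any scheme. Let $m_k(s_k)$ be the mean of $T_k$, and put
$$R_k=\sup m_k-\inf m_k,\qquad V_k=\sup_{s_k}\operatorname{Var}T_k,\qquad R=\sum_kR_k,\qquad V=\sum_kV_k.$$

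We will choose sets of transmitters $G\subseteq Q$, freeze the inputs of $B=Q\setminus G$, and give all members of $G$ a common input $t\in[-1,1]$. We then write
$$\varepsilon=|G|/K,\qquad U_t=\sum_{k\in G}T_k,\qquad\mu_t=\mathbb EU_t,$$
and let $p_t$ be the density of $\sum_{k\in Q}T_k+N$.

### A. Reduction to Counting

**Lemma 2.** *Suppose that $|Q|\le K/4$ or $Q=G=\{1\}$. Suppose also that $[-1,1]$ has a partition into $\Gamma$ measurable cells such that $H(p_t,p_{t'})\le1/(2\sqrt n)$ within each cell. Then the error is at least $\varepsilon^2/(48\Gamma^2)$.*

*Proof.* In the first case, cover at least half of $[-\frac12,\frac12]$ by disjoint subintervals of length $2\varepsilon$. In the second case, tile $[-1,1]$ by such intervals. For each interval, with center $c$, the inputs outside $Q$ can be fixed so that $f(s)=c+\varepsilon t$.

Draw $f$ uniformly. If it falls in one of the intervals, use the corresponding input. Otherwise use $s=(f,\dots,f)$. This prior is admissible, and the first alternative has probability at least $1/4$.

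Reveal to the receiver the interval, the jamming signal and all signals from outside $Q$. It must then estimate a uniform $t$ from $n$ samples of $p_t$. For $t,t'$ in one cell, the two sample laws are within $\sqrt nH\le1/2$ in total variation. The risks at $t$ and $t'$ therefore sum to at least $(t-t')^2/4$.

A uniform variable on a set of measure $l$ has variance at least $l^2/12$. Averaging over pairs, the risk on a cell of measure $l$ is at least $l^2/48$. By convexity, the overall risk for $t$ is at least $\sum l^3/96\ge1/(12\Gamma^2)$. ∎

### B. Security Constrains the Means

**Lemma 3.** *If $\beta>0$, every $v$-MSE-secure scheme satisfies $R\le C\sqrt{1+V}$, where $C$ depends only on $v,a,b,A,P$.*

*Proof.* Put $\tau=\sqrt{1+V}$. The sample mean of $X^n$ is at most $\sqrt P$ in modulus. For every $s$, the sample mean of $Z/a$ therefore estimates $\sum_km_k(s_k)$ with root MSE $O(\tau)$. We construct an admissible prior under which this reveals $f$, unless $R$ is small.

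Fix a small $\kappa>0$. The implied constants below do not depend on it. Let $I$ consist of the $\lfloor\kappa K/2\rfloor$ transmitters with the largest $R_k$, so that $R_I:=\sum_{k\in I}R_k\ge\kappa R/4$.

For $k\notin I$, take the numbers $m_k(1)-m_k(-1)$ and subtract their average. Order these transmitters so that all partial sums of the resulting numbers lie in $[-4A,4A]$. This is done by always appending a term whose sign is opposite to that of the current sum.

For $c\in[-1,1]$, assign these transmitters inputs of the form $(1,\dots,1,x,-1,\dots,-1)$ with average $c$. Their total mean is then within $8A$ of an affine function of $c$. Call its slope $S$.

Draw $f$ uniformly. If $|f|>1-\kappa$, use $s=(f,\dots,f)$. This contributes at most $4\kappa$ to any MSE. Otherwise, whatever the inputs on $I$ are, there is $c\in[-1,1]$ with $|c-f|\le\kappa$ that makes the overall average equal to $f$. We use this $c$, and choose the inputs on $I$ as follows.

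*Case $|S|\ge\tau/\kappa$.* Put zeros on $I$. The eavesdropper estimates $c$, and hence $f$, with root MSE $O(\kappa)$.

*Case $|S|<\tau/\kappa$ and $R\ge\tau/\kappa^3$.* Changing the inputs on $I$ one at a time, we can raise their total mean by at least $R_I/2$ in steps of at most $2A$. Use the first configuration at which it has risen by at least $R_I(1+f)/4$. Then
$$\sum_km_k(s_k)=\text{const}+R_If/4+O(\tau/\kappa).$$
Since $R_I\ge\tau/(4\kappa^2)$, the eavesdropper again estimates $f$ with root MSE $O(\kappa)$.

In both cases its overall MSE is $O(\kappa)$, which is below $v$ for small $\kappa$. Hence $R<\tau/\kappa^3$. ∎

### C. A Group Dominated by Its Background

Put $W=(\log n)^{2/3}$ and $D=\lceil\log n\rceil$. For the frozen inputs on $B$, define
$$\sigma^2=1+\sum_{k\in B}\operatorname{Var}T_k,\qquad d(\xi)^2=\sum_{k\in B}\operatorname{Var}e^{i\xi T_k}.$$
The function $d\ge0$ measures how strongly the background damps the frequency $\xi$. The next lemma finds one background that dominates the group at all relevant frequencies, whatever the group's input is.

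**Lemma 4.** *Let $\beta>0$, and let $g$ be an integer with $1\le g\le K/(40D)$. There are sets $G\subseteq Q$ with $|G|=g$ and $|Q|\le K/4$, and inputs on $B$, such that for all $t$ and all $|\xi|\le W$,*
$$\operatorname{Var}U_t\lesssim\varepsilon\sigma^2,\qquad\operatorname{Var}e^{i\xi U_t}\lesssim\varepsilon(1+d(\xi))^2, \tag{8}$$
$$V\lesssim\sigma^2,\qquad\sum_{k\in G}R_k\le20\varepsilon R. \tag{9}$$

*Proof.* Let $Q$ consist of the $\lfloor K/4\rfloor$ transmitters with the largest $V_k$. Let $C_k(s)$ be the covariance matrix of $(T_k,T_k^2,\dots,T_k^D)$ under input $s_k$, and write $C_I=\sum_{k\in I}C_k$.

Choose $s^*$ that maximizes $\det(e^{-2W}\mathrm{Id}+C_Q(s))$ up to a factor $1+1/K$, and call the resulting matrix $\Sigma$. The numbers $h_k=\operatorname{tr}(\Sigma^{-1}C_k(s^*))$, $k\in Q$, are nonnegative and sum to at most $D$.

Let $I\subseteq Q$ satisfy $h_I:=\sum_{k\in I}h_k\le1/2$, and put $\Sigma_{-I}=\Sigma-C_I(s^*)$. Then $\det\Sigma_{-I}\ge(1-h_I)\det\Sigma$. For every $s$, near-maximality gives
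$$1+\operatorname{tr}\big(\Sigma_{-I}^{-1}C_I(s)\big)\le\frac{\det(\Sigma_{-I}+C_I(s))}{\det\Sigma_{-I}}\le\frac{1+1/K}{1-h_I}.$$
Consequently,
$$C_I(s)\preceq(2h_I+2/K)\,\Sigma_{-I}. \tag{10}$$

By Markov's inequality, at least $K/8$ members of $Q$ satisfy both $h_k\le20D/K$ and $R_k\le20R/K$. Let $G$ be any $g$ of them, and freeze $B$ at $s^*$. This gives the second part of (9), and (10) gives $C_G(s)\preceq42D\varepsilon\,\Sigma_{-G}$. The $(1,1)$ entry yields the first part of (8).

Next, evaluate both quadratic forms at the vector $((i\xi)^j/j!)_{j\le D}$, whose squared norm is at most $e^{2W}$. On $[-A,A]$, the degree-$D$ Taylor polynomial of $e^{i\xi x}$ has error at most $(AW)^{D+1}/(D+1)!\le1/K$. Hence
$$\Big(\sum_{k\in G}\operatorname{Var}e^{i\xi T_k}\Big)^{1/2}\le\sqrt{42D\varepsilon}\,\big(1+d(\xi)+K^{-1/2}\big)+\sqrt g/K.$$
Since $\operatorname{Var}e^{i\xi U_t}=1-\prod_{k\in G}(1-\operatorname{Var}e^{i\xi T_k})\le\sum_{k\in G}\operatorname{Var}e^{i\xi T_k}$, the second part of (8) follows.

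Finally, $\Sigma_{11}\le(1+42D\varepsilon)\sigma^2\le3\sigma^2$. If $h_k\le1/2$, then (10) with $I=\{k\}$ gives $V_k\le(2h_k+2/K)\Sigma_{11}$. There are at most $2D$ other members of $Q$, each with $V_k\le A^2$. Thus $V\le5\sum_{k\in Q}V_k\lesssim\sigma^2$. ∎

### D. What the Receiver Can See

We need two standard estimates, which are proved in the appendix. We apply $H$ to random variables through their laws.

**Lemma 5.** *Let $U,U'$ take values in $[-A,A]$, with means $\mu,\mu'$ and central moments $u_j,u_j'$. Then*
$$H(U+N,U'+N)\le|\mu-\mu'|+e^{A^2/4}\Big(\sum_{j\ge2}\frac{(u_j-u_j')^2}{j!}\Big)^{1/2}.$$

**Lemma 6.** *Let $S$ be a sum of independent variables with values in $[-A,A]$. If $\operatorname{Var}S$ is large enough in terms of $A$, the density of $S+N$ at its mean is at least $c_A/\sqrt{\operatorname{Var}S}$, where $c_A>0$.*

Since $|u_j|\le(2A)^{j-2}\operatorname{Var}U$, Lemma 5 shows that replacing one $T_k$ by its mean costs $O(\operatorname{Var}T_k)$ in Hellinger distance. Doing this for each member of $G$ gives
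$$H(p_t,p_{t'})\le|\mu_t-\mu_{t'}|+O(\operatorname{Var}U_t+\operatorname{Var}U_{t'}). \tag{11}$$
This suffices when $\sigma$ is small. The next lemma treats large $\sigma$.

**Lemma 7.** *In the setting of Lemma 4, assume $\sigma^2\ge n^\eta$ and $\varepsilon\le n^{-\eta}$. There are $L=n^{o(1)}$ and $\omega\in\{0\}\cup[1/A,W]$ with the following properties.*

1. *Let $\mathcal Z=\{i\ell\omega+\zeta:\ \ell\in\mathbb Z,\ |\ell|\le2AW,\ \zeta\in\mathbb C,\ |\zeta|\le L/\sigma\}$. If $|\mu_t-\mu_{t'}|\le\sigma/L$, then*
$$H(p_t,p_{t'})\lesssim\frac1n+\sup_{z\in\mathcal Z}\big|\mathbb Ee^{z(U_t-\mu_t)}-\mathbb Ee^{z(U_{t'}-\mu_t)}\big|. \tag{12}$$
2. *Let $\varphi_t=\mathbb Ee^{i\omega U_t}$. Then $1-|\varphi_t|\lesssim\varepsilon$, and for all $t,t'$,*
$$H(p_t,p_{t'})\lesssim\frac1n+\varepsilon+|\varphi_t-\varphi_{t'}|+\frac{|\mu_t-\mu_{t'}|}\sigma. \tag{13}$$

*Proof. Step 1: the undamped frequencies lie near one lattice.* With independent copies $T_k'$,
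$$d(\xi)^2=\frac12\sum_{k\in B}\mathbb E\big|e^{i\xi(T_k-T_k')}-1\big|^2.$$
Thus $d$ is even and, by Minkowski's inequality, subadditive. Since $1-\cos x\ge x^2/3$ for $|x|\le2$,
$$d(\xi)\ge\sigma|\xi|/2\qquad\text{for }|\xi|\le1/A. \tag{14}$$

Let $\Xi=\{\xi:|\xi|\le W,\ d(\xi)\le\log n\}$. If $\Xi\subseteq[-1/A,1/A]$, take $\omega=0$.

Otherwise start with some $\omega\in\Xi$ exceeding $1/A$. Write each $\xi\in\Xi$ as $\ell\omega+u$ with $|u|\le\omega/2$. Then $|\ell|\le2AW$ and $d(u)\le\log n+2AW\,d(\omega)$. If some remainder has $|u|>1/A$, replace $\omega$ by $|u|$ and repeat.

Each replacement at least halves $\omega$, so there are at most $\log_2(AW)$ of them. After $j$ replacements, $d(\omega)\le(3AW)^j\log n$. Put
$$L=3(3AW)^{1+\log_2(AW)}\log n=e^{O((\log\log n)^2)}.$$
When the process stops, (14) applies to all remainders. In every case we obtain
$$d(\omega)\le L,\qquad\operatorname{meas}(\Xi)\lesssim1/\sigma,\qquad\lambda+i\Xi\subseteq\mathcal Z\ \text{ for real }|\lambda|\le\frac{\log n}\sigma. \tag{15}$$

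*Step 2: proof of (12).* Let $S$ be the centered sum over $B$. After a common shift, $p_t$ and $p_{t'}$ become the densities $p$ and $q$ of $S+N+U_t-\mu_t$ and $S+N+U_{t'}-\mu_t$. Let $\Phi_0,\Phi,\Psi$ be the moment generating functions of $S+N$, $U_t-\mu_t$ and $U_{t'}-\mu_t$.

Tilt $p$ by $e^{\lambda y}$, where $|\lambda|\le(\log n)/\sigma=o(1)$. The summands stay independent, and $N$ is only shifted. Each $\operatorname{Var}T_k$ and each $\operatorname{Var}e^{i\xi T_k}$ changes by a factor $1+o(1)$, because both are expectations of nonnegative functions of $(T_k,T_k')$.

By (8), the tilted variance is $(1+o(1))\sigma^2$. It is also the derivative of the tilted mean with respect to $\lambda$. Hence every $y$ with $|y|\le y_0:=\frac12\sigma\log n$ is the tilted mean for some such $\lambda$. Lemma 6 and Jensen's inequality $\Phi(\lambda)\ge1$ then give
$$e^{\lambda y}p(y)\ge c\,\Phi_0(\lambda)/\sigma$$
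with a constant $c>0$.

The bound $|z|\le e^{-(1-|z|^2)/2}$, applied to each tilted characteristic function, gives
$$|\Phi_0(\lambda+i\xi)|\le\Phi_0(\lambda)\,e^{-\xi^2/2-d(\xi)^2/4}.$$
Fourier inversion of $e^{\lambda y}(p-q)(y)$ now yields
$$\frac{|p(y)-q(y)|}{p(y)}\le O(\sigma)\int e^{-\xi^2/2-d(\xi)^2/4}\,\big|(\Phi-\Psi)(\lambda+i\xi)\big|\,d\xi.$$

On the line of integration, $\Phi$ and $\Psi$ are $O(1)$. Indeed, $\lambda^2\operatorname{Var}U_t$ and $\lambda^2\operatorname{Var}U_{t'}$ are $o(1)$, and $|\lambda(\mu_t-\mu_{t'})|\le1$. The complement of $\Xi$ therefore contributes $O(\sigma)(e^{-W^2/2}+e^{-(\log n)^2/4})\le1/n$. By (15), the contribution of $\Xi$ is at most $n^{o(1)}$ times the supremum in (12).

Chernoff's bound with $\lambda=\pm(\log n)/(4\sigma)$ shows that $p$ and $q$ give mass $e^{-\Omega(\log^2n)}$ to $\{|y|>y_0\}$. Since
$$H(p,q)^2\le\int_{|y|\le y_0}\frac{(p-q)^2}p+\int_{|y|>y_0}(p+q),$$
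we obtain (12).

*Step 3: proof of (13).* Put $\Theta=e^{i\omega(U_t-\mu_t)}$. By (8) and (15), $1-|\varphi_t|^2=\operatorname{Var}\Theta\lesssim\varepsilon$.

The map $x\mapsto x^j$ is $j$-Lipschitz on the unit circle, so $\operatorname{Var}\Theta^j\le j^2\operatorname{Var}\Theta$. By Cauchy–Schwarz, $|\mathbb E\Theta^{j+1}-\mathbb E\Theta^j\,\mathbb E\Theta|\le j\operatorname{Var}\Theta$. Thus $\mathbb E\Theta^\ell=(\mathbb E\Theta)^\ell+\tilde O(\varepsilon)$ for $0\le\ell\le2AW$.

For $|\zeta|\le2L/\sigma=o(1)$, independence and (8) give
$$\Phi(\zeta)=\prod_{k\in G}\big(1+O(|\zeta|^2\operatorname{Var}T_k)\big)=1+\tilde O(\varepsilon).$$
Applying this to $\zeta$ and $2\operatorname{Re}\zeta$ shows that $\operatorname{Var}e^{\zeta(U_t-\mu_t)}\lesssim\varepsilon$ for $|\zeta|\le L/\sigma$. A further use of Cauchy–Schwarz gives
$$\Phi(i\ell\omega+\zeta)=(e^{-i\omega\mu_t}\varphi_t)^\ell+\tilde O(\varepsilon).$$
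In the same way,
$$\Psi(i\ell\omega+\zeta)=e^{\zeta(\mu_{t'}-\mu_t)}\big((e^{-i\omega\mu_t}\varphi_{t'})^\ell+\tilde O(\varepsilon)\big).$$
Negative $\ell$ follow by conjugation. If $|\mu_t-\mu_{t'}|\le\sigma/L$, inserting these expressions into (12) proves (13). Otherwise (13) holds because $H\le\sqrt2$. ∎

### E. Proof of Theorem 1

Let $\eta\downarrow0$ in Propositions 1–3. Together with (2) and (3), this gives all upper bounds. By (2), it remains to bound $\mathcal E_{\rm mse}$ from below for $\beta>1/2$, and $\mathcal E_{\rm none}$ for both ranges of $\beta$.

Put $\Delta=n^{-1/2-\eta}$. In each case we construct cells within which $H(p_t,p_{t'})\lesssim\Delta$, so that Lemma 2 applies, and then let $\eta\downarrow0$. The cells are defined by rounding measurable functions of $t$, so they are measurable.

*a) $\beta>1/2$, with security.* Take $3\eta<\beta-1/2$ and apply Lemma 4 with $g=\lfloor Kn^{-1/2-3\eta}\rfloor$. Lemma 3 and (9) give $|\mu_t-\mu_{t'}|\lesssim\varepsilon\sigma$ for all $t,t'$.

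If $\sigma^2<n^\eta$, then (8) and (11) show that one cell suffices. Otherwise, divide the unit circle into $\lceil1/\Delta\rceil$ equal arcs and classify $t$ by the argument of $\varphi_t$. By (13), these classes are valid cells.

In both cases $\Gamma=O(1/\Delta)$. The error is therefore $\Omega(\varepsilon^2\Delta^2)=\Omega(n^{-2-8\eta})$.

*b) $\beta>1/2$, without security.* Take the same $\eta$ and apply Lemma 4 with $g=1$.

If $\sigma^2<n^\eta$, round $\mu_t$ to precision $\Delta$. By (11), this gives $\Gamma=O(1/\Delta)$ valid cells.

Otherwise, classify $t$ by its arc as in a) and by $\mu_t$ rounded to precision $\sigma\Delta$. These cells are valid by (13). If $\omega=0$, there are $O(1/\Delta)$ of them. If $\omega\ne0$, we use
$$|\varphi_t-e^{i\omega\mu_t}|\le\tfrac12\omega^2\operatorname{Var}U_t\lesssim\sigma^2/K.$$
For a given arc, this confines $\mu_t\in[-A,A]$ to $O(W)$ intervals of length $\tilde O(\sigma^2/K+\Delta)$. Each arc thus contributes $\tilde O(1+\sigma/(K\Delta))$ cells.

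Since $\sigma=O(\sqrt K)$, in all cases
$$\Gamma\lesssim\frac1\Delta+\frac1{\Delta^2\sqrt K}.$$
The error is therefore at least $n^{-4\eta-o(1)}\min(1/(K^2n),1/(Kn^2))$.

*c) $\beta<1/2$.* If $\beta=0$, take $Q=G=\{1\}$. If $\beta>0$, take $\eta<\beta$ and apply Lemma 4 with $g=1$.

Suppose first that $\beta=0$ or $\sigma^2<n^\eta$. Then $\operatorname{Var}U_t\lesssim n^{\eta-\beta}$. Put $J=\lceil3\log n/\log\log n\rceil$. For $2\le j\le J$, the $j$th central moment of $U_t$ is at most $n^{2\eta-\beta}$ in modulus. Round it to precision $\Delta\sqrt{j!}$, and round $\mu_t$ to precision $\Delta$.

Since $J!=n^{3+o(1)}$, the terms with $j>J$ in Lemma 5 sum to at most $n^{-2}$. Adding the background cannot increase the Hellinger distance, so the cells are valid. Their number satisfies
$$\log\Gamma\le O(\log n)+\sum_{j\le J}\Big(\log\frac{n^{1/2-\beta+3\eta}}{\sqrt{j!}}\Big)_+\le O(\log n)+\Lambda(1-2\beta+6\eta).$$

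Suppose now that $\beta>0$ and $\sigma^2\ge n^\eta$. Round each of the numbers $\mathbb E[U_t^je^{i\ell\omega U_t}]$, for $0\le j\le\lceil3/\eta\rceil$ and $|\ell|\le2AW$, to precision $1/n$. These numbers include $\mu_t$.

Because $L/\sigma\le n^{-\eta/3}$ and $|U_t|\le A$, a Taylor expansion in $\zeta$ shows that the supremum in (12) is $O(1/n)$ within a cell. Here $\log\Gamma=O(W\log n)=O(\log^{5/3}n)$, which is smaller than the previous bound.

Lemma 2 now bounds the error from below by $\exp\big(-2\Lambda(1-2\beta+6\eta)-O(\log n)\big)$. With (3), this completes the proof. ∎

## V. Conclusion

With known nonzero gains, the channel assumption of [1] is enough for semantic security with vanishing error. Under i.i.d. pre-processing, security does not affect the leading order of the logarithm of the error for $\beta<1/2$. For $\beta>1/2$, even MSE-security imposes the floor $n^{-2+o(1)}$. The following questions remain open.

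- How does the error behave in the window $K=n^{1/2+o(1)}$?
- What changes if the power constraints hold only in expectation, so that rare large symbols are allowed?
- Can the same accuracy be reached when the eavesdropper's gains are unknown or differ between transmitters?

## Appendix

*Proof of Lemma 5.* Shifting a Gaussian mixture by $x$ moves it by at most $|x|$ in Hellinger distance. We may therefore center $U$ and $U'$. With $\phi$ the standard normal density, the density of the centered variable $U+N$ is
$$\phi(y)\,\mathbb Ee^{yU-U^2/2}=\phi(y)\sum_{j\ge0}\frac{u_j\,\mathrm{He}_j(y)}{j!}.$$
By Jensen's inequality, it is at least $e^{-A^2/2}\phi(y)$. Orthogonality of the Hermite polynomials now gives $H^2\le\chi^2\le e^{A^2/2}\sum_{j\ge2}(u_j-u_j')^2/j!$. ∎

*Proof of Lemma 6.* The argument is a variant of the zero-bias coupling [20]. Center the summands $T_k$, so that $|T_k|\le2A$. Write $\nu=\operatorname{Var}S$ and $S_k=S-T_k$, and let $\psi(x)=\max(-1,\min(x,1))$. With an independent copy $T_k'$,
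$$\mathbb E[T_k\psi(S)]=\tfrac12\mathbb E\big[(T_k-T_k')(\psi(S_k+T_k)-\psi(S_k+T_k'))\big]\le\operatorname{Var}T_k\cdot\mathbb P(|S_k|\le1+2A).$$
Summing over $k$ gives
$$\mathbb E|S|-1\le\mathbb E[S\psi(S)]\le\nu\,\mathbb P(|S|\le1+4A).$$
For $\nu\ge4A^2$ we have $\mathbb ES^4\le3\nu^2+4A^2\nu\le4\nu^2$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt\nu/2$. For large $\nu$, it follows that $\mathbb P(|S|\le1+4A)\ge1/(4\sqrt\nu)$. The density of $S+N$ at zero is therefore at least $\phi(1+4A)/(4\sqrt\nu)$. ∎
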